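# A square-root law for the value of derivatives in high-accuracy Sandwich approximation of multivariate convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many evaluations of a convex function enclose it between an upper and a lower bound. We study how many evaluations are needed to make the volume between these bounds at most $\delta$, when each evaluation returns the function value and $k$ of the $d$ partial derivatives. For every convex function on the $d$-dimensional cube we obtain an asymptotic formula as $\delta\to0$. It contains a constant that depends only on $d$ and $k$, and we prove that this constant equals $\sqrt{d(d-k+1)}$ up to absolute factors. Hence, in this limit, an evaluation with a gradient is worth on the order of $\sqrt d$ function values, provided that the Hessian determinant is not almost everywhere zero. For Lipschitz convex functions, a Sandwich algorithm comes arbitrarily close to the optimal constant. For the standard quadratic function in high dimension, efficient derivative-free designs must contain tight clusters, and maximin designs lose a factor exponential in $d$.

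**Keywords:** approximation, convexity, derivative-free methods, design of experiments, Sandwich algorithm.

## 1 Introduction

Optimal value functions and Pareto surfaces are often convex and expensive to evaluate. Convexity turns a finite set of evaluations into guaranteed upper and lower bounds, and Sandwich algorithms choose the evaluations so that these bounds approach each other quickly. In Burkard et al. (1991) and Rote (1992) the lower bound consists of tangent lines. Rennen et al. (2011) use supporting hyperplanes in higher dimensions.

Siem et al. (2007) consider a univariate black box that returns no derivatives. They replace tangents by extended chords and observe that this weakens the lower bound. They show that, for bounded slopes, the Uncertainty area still decreases quadratically. They name functions of several variables as the next problem; bounds for that case appear in Siem et al. (2006). This leaves open what the absence of derivatives costs. In $d$ variables a gradient carries $d$ numbers, and finite differences suggest a factor of order $d$.

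In this paper we show that, at high accuracy, the factor is of order $\sqrt d$. Let $f$ be convex on $U=[0,1]^d$, and let an evaluation return the value and the first $k$ partial derivatives. Let $N_k(f,\delta)$ be the least number of evaluations for which the volume between the best possible bounds is at most $\delta$. The points may be chosen with full knowledge of $f$, so no adaptive or randomized method can guarantee this volume with fewer. With $\kappa_d$ the volume of the unit ball, put
$$
V(f)=\frac1{\kappa_d}\Big(\int_U(\det D^2f)^{1/(d+2)}\,dx\Big)^{(d+2)/2}.
$$
Here $D^2f$ comes from the second-order Taylor expansion, which exists almost everywhere by Alexandrov's theorem. We prove, for every convex $f:U\to\mathbb R$, that
$$
\lim_{\delta\to0}\delta^{d/2}N_k(f,\delta)=\sigma_{d,k}\,V(f), \tag{1}
$$
and that there are absolute constants $c,C>0$ with
$$
c\sqrt{d(d-k+1)}\le\sigma_{d,k}\le C\sqrt{d(d-k+1)}\qquad(d\ge1,\ 0\le k\le d). \tag{2}
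$$
If $V(f)>0$, a full gradient therefore saves a factor of order $\sqrt d$, whereas half of the partial derivatives save only a bounded factor. For Lipschitz $f$ we give an algorithm that approaches (1) without knowing $f$.

The square root has the following origin. Derivatives do not improve the upper bound. For the lower bound, we prove that function values are less efficient than gradients by a factor of order $d$, however they are placed. Both errors decrease like $n^{-2/d}$ in the number $n$ of points, and with such a small exponent their average behaves like their geometric mean.

The limit (1) is taken for fixed $f$ and $d$. Our results concern the 1-norm, and we count evaluations only, not arithmetic operations.

Section 2 describes the bounds and Section 3 the algorithm. In Section 4 we review earlier convergence results and prove (1) and (2). Section 5 contains examples, and Section 6 concludes.

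## 2 Approximating convex functions

### 2.1 Bounds based on function values and partial derivatives

Let $f$ be real-valued and convex on a convex domain with nonempty interior. At each interior point we fix an arbitrary subgradient $\nabla f(x)$. Let $\pi$ be the projection onto the first $k$ coordinates. An evaluation at $x$ returns $f(x)$ and, if $x$ is interior, also $\pi\nabla f(x)$. The case $k=0$ is derivative-free.

A *design* is a finite set $X=\{x^1,\dots,x^n\}$ in the domain. A convex function $g$ is *consistent* if $g=f$ on $X$ and, at each interior $x^i$, it has a subgradient $p$ with $\pi p=\pi\nabla f(x^i)$. Let $u$ and $l$ be the pointwise supremum and infimum of the consistent functions, and let $w=w(f,X)=u-l$. The *Uncertainty volume* of a set is the integral of $w$ over it. Thus $N_k(f,\delta)$ is the least size of a design $X\subset U$ with $\int_Uw\le\delta$. We write $\#$ for cardinality and $|\cdot|$ for volume or Euclidean length.

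Bounds of the following kind are known; see Carnicer and Floater (1996) and Siem et al. (2006).

**Theorem 1.** *Let $P_i$ be the set of vectors $p$ such that $p\cdot(x^j-x^i)\le f(x^j)-f(x^i)$ for all $j$ and, if $x^i$ is interior, $\pi p=\pi\nabla f(x^i)$. Then*
$$
u(x)=\sup\{A(x):A\text{ affine},\ A\le f\text{ on }X\}, \tag{3}
$$
$$
l(x)=\max_i l_i(x),\qquad l_i(x)=f(x^i)+\inf_{p\in P_i}p\cdot(x-x^i). \tag{4}
$$

*Proof.* By linear programming duality, the right side of (3) is the minimum of $\sum\lambda_if(x^i)$ over convex combinations $x=\sum\lambda_ix^i$. So it bounds every consistent function. Conversely, $\max\{f,A\}$ is consistent for each $A$ in (3).

Let $g$ be consistent. For interior $x^i$, the required subgradient lies in $P_i$, so $g(x)\ge l_i(x)$. For a boundary point, use instead a subgradient at $x^i$ of the polyhedral convex envelope of the values of $g$ on $X\cup\{x\}$. Conversely, for any choice of $p_i\in P_i$, the function $\max_i\{f(x^i)+p_i\cdot(x-x^i)\}$ is consistent. $\square$

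Throughout, $q(x)=|x|^2/2$. We use three properties.

* **(P1)** Adding points does not increase $w$. Also $w(f,X)\le w(f+\eta q,X)$ for $\eta>0$, since adding $\eta q$ preserves consistency.
* **(P2)** The function $w$ is unchanged when an affine function is added to $f$, and it scales with positive multiples of $f$. It transforms along with $f$ under changes of variables $x\mapsto Ax+b$ with $A$ invertible and upper triangular. Such changes preserve the information in the first $k$ partial derivatives.
* **(P3)** If $X$ is fixed and convex functions $f_j$ tend to $q$ locally uniformly on $\mathbb R^d$, then $w(f_j,X)\le w(q,X)+o(1)$ uniformly on $U$.

To see (P3), note that both the values and the subgradients converge. This settles (3). The polyhedra $P_i$ have fixed constraint matrices. By the error bound of Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. This settles (4).

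**Lemma 1.** *For a cube $Q\subset U$, let $\omega(Q)$ be the mean of $f$ over its vertices minus the value at its centre. If the design contains these points, then $w\le2^{d+1}\omega(Q)$ on $Q$. If $f$ is $L$-Lipschitz and $U$ is divided into a grid of cubes of side $a$, then*
$$
\sum_Qa^d\omega(Q)\le dLa^2/2 .
$$

*Proof.* Subtract a supporting affine function at the centre $z$. The vertex values then lie in $[0,2^d\omega(Q)]$. Every consistent $g$ satisfies $g\le2^d\omega(Q)$ on $Q$, and hence $g(x)\ge-g(2z-x)\ge-2^d\omega(Q)$.

The sum is the difference between the product trapezoidal rule and the product midpoint rule. In one variable this difference is at most $a^2/4$ times the total increase of the slope, so at most $La^2/2$. Exchange the two rules one coordinate at a time. $\square$

### 2.2 Bounds for the quadratic function

Take $f=q$ on $\mathbb R^d$, so that a design may contain points outside $U$. Then $P_i=x^i+T_i$, where
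$$
T_i=\{\tau\in\ker\pi:\ 2\tau\cdot(x^j-x^i)\le|x^j-x^i|^2\text{ for all }j\}. \tag{5}
$$
The inequalities say that the open ball with centre $x^i+\tau$ and radius $|\tau|$ contains no design point. Put $w^+=2(u-q)$ and $w^-=2(q-l)$. Then
$$
w^+(x)=\min\sum_i\lambda_i|x^i-x|^2,\qquad
w^-(x)=\min_i\Big\{|x-x^i|^2+2\sup_{\tau\in T_i}\tau\cdot(x^i-x)\Big\}, \tag{6}
$$
where the first minimum is over convex combinations with $\sum\lambda_ix^i=x$. Both functions are at least $\operatorname{dist}(x,X)^2$, with equality for $w^-$ when $k=d$.

Let $G^\pm=\int_Uw^\pm$, so that $G(X)=(G^++G^-)/2$ is the Uncertainty volume of $U$. We define
$$
\operatorname{cost}(X)=\kappa_d\,\#X\,G(X)^{d/2},\qquad \sigma_{d,k}=\inf_X\operatorname{cost}(X). \tag{7}
$$
Theorem 5 shows that $0<\sigma_{d,k}<\infty$; its proof does not use Theorems 2–4.

**Lemma 2.** *For every parallelepiped $W$ and every design $Y$,*
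$$
\kappa_d\,\#Y\Big(\int_Ww(q,Y)\Big)^{d/2}\ge\sigma_{d,k}|W|^{1+d/2}.
$$

*Proof.* Cover $[0,R]^d$ by $(1+o(1))R^d/|W|$ translates of $W$, each with the corresponding translate of $Y$. A translation changes $q$ by an affine function, so (P1) and (P2) apply. Shrinking by the factor $R$ multiplies the Uncertainty volume by $R^{-d-2}$. Apply (7) and let $R\to\infty$. $\square$

## 3 An iterative strategy

The algorithm first estimates the Hessian on a coarse grid. It then places affine copies of one fixed design, the *pattern*. Finally it refines the cells where the bounds are still far apart, as may happen at a kink. It works with $F=f+\eta q$, whose evaluations follow from those of $f$.

**Algorithm 1** Multivariate Sandwich algorithm

INPUT: $\delta,\eta\in(0,1/3)$, and a pattern $X_0$ with $\operatorname{cost}(X_0)\le(1+\eta)\sigma_{d,k}$. Write $G_0=G(X_0)$. All Uncertainty volumes below refer to $F$.

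1. ESTIMATE. Divide $U$ into *blocks* of side $h=1/\lceil\delta^{-1/4}\rceil$. At the centre of each block $B$, compute the central difference Hessian $H_B$ of $F$ with step $h/2$. Call $B$ *regular* if the eigenvalues of $H_B$ lie in $[1/\Lambda,\Lambda]$, where $\Lambda=\ln(1/\delta)$.

2. PLACE. For each regular block write $H_B=A_B^{T}A_B$ with $A_B$ upper triangular, and put
$$
I=h^d\sum_{B\text{ regular}}(\det H_B)^{1/(d+2)},\qquad t_B^2=\frac{\delta\,(\det H_B)^{1/(d+2)}}{(1+\eta)^2G_0I}.
$$
For $z\in\mathbb Z^d$ let $\Phi(y)=t_BA_B^{-1}(y+z)$. If $\Phi(U)$ meets $B$ and $\Phi(U\cup X_0)\subset U$, call $\Phi(U)$ a *tile* of $B$ and evaluate $F$ on $\Phi(X_0)$.

3. MARK. Divide $U$ into *cells* of side $1/\lceil\delta^{-1/2}\rceil$. Mark as few cells as possible so that the others have total Uncertainty volume at most $\delta/(1+\eta/2)$.

4. WHILE the Uncertainty volume of $U$ exceeds $\delta$ DO: evaluate $F$ at the vertices and centres of the marked cells, and replace each of them by its $2^d$ subcubes, all marked.

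The pattern depends only on $d$, $k$ and $\eta$. For $k=0$ the algorithm uses only function values.

## 4 Convergence

### Sandwich algorithms

For one variable, quadratic convergence with derivatives is established in Burkard et al. (1991), Rote (1992) and Guérin et al. (2006). Without derivatives, Siem et al. (2007) bound the Uncertainty area by $O(n^{-2})$ for bounded slopes and by $O(n^{-1})$ otherwise.

For several variables, Bonito et al. (2026) show that $n^{-2/d}$ is the worst-case order of recovery in the 1-norm from $n$ values, for Lipschitz and for bounded convex functions. Their constants depend on $d$. The order alone cannot measure the value of derivatives, because it is the same for every $k$.

### Approximation theory

Formulas resembling (1) are classical for one-sided approximation by inscribed or circumscribed polytopes. Gruber (1993) proves them for twice continuously differentiable convex bodies of positive curvature, and Böröczky (2000) removes the positivity assumption. We follow their principle of comparing locally with a quadratic. Second-order expansions almost everywhere were used for random polytopes in general convex bodies by Schütt (1994). An additional difficulty here is that the lower bound (4) is nonconvex, and is unstable when points nearly coincide.

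The constant for circumscribed polytopes is governed by the quantization estimates of Zador (1982); see also Kur (2020). For inscribed polytopes, the estimates of Mankiewicz and Schütt (2001) leave a factor of order $d$ in the number of points, which is too much for (2). We remove this factor in Lemma 4 by adapting the solid-angle argument of Coxeter et al. (1959). We know of no earlier counterpart of Lemma 5, which treats lower bounds without derivatives.

### Convergence rates

**Theorem 2.** *Let $f$ be convex and Lipschitz on $U$. Algorithm 1 terminates with a design whose Uncertainty volume for $f$ is at most $\delta$. Its number of evaluations $n(\delta)$ satisfies*
$$
\limsup_{\delta\to0}\delta^{d/2}n(\delta)\le(1+\eta)^{d+1}\sigma_{d,k}V(f+\eta q).
$$
*The right side tends to $\sigma_{d,k}V(f)$ as $\eta\to0$.*

*Proof.* By Lemma 1, after $j\ge1$ passes through Step 4 the marked cells have Uncertainty volume $O(4^{-j}\delta)$. So the number of passes is bounded independently of $\delta$. By (P1), the final guarantee for $F$ holds for $f$ too. Step 1 uses $O(\delta^{-d/4})$ points. It remains to count the points of Steps 2 and 4.

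Let $x$ be an interior point where $F$ has a second-order expansion. Its Hessian $H$ has eigenvalues at least $\eta$. Central differences are exact for quadratics, so $H_B\to H$ for all blocks within distance $O(h)$ of $x$. These blocks are regular for small $\delta$.

Summing second differences along coordinate lines gives $h^d\sum_B\operatorname{tr}H_B=O(1)$, since $F$ is convex and Lipschitz. On regular blocks, $(\det H_B)^{1/d}\le\operatorname{tr}H_B/d$. The step functions whose integrals define $I$ are therefore bounded in $L^{(d+2)/d}$, and they converge almost everywhere. Hence
$$
I\to\int_U(\det D^2F)^{1/(d+2)}\in(0,\infty). \tag{8}
$$

Tiles have diameter $O(\Lambda\sqrt\delta)=o(h)$. So the tiles of $B$ have total volume at most $(1+o(1))h^d$, and each has volume $t_B^d(\det H_B)^{-1/2}$. The number of points in Step 2 is thus at most
$$
(1+o(1))\,\#X_0\,G_0^{d/2}(1+\eta)^dI^{(d+2)/2}\delta^{-d/2}.
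$$
By (8) and the choice of $X_0$, this is within the claimed bound.

Call a tile $T$ of $B$ *good* if its Uncertainty volume after Step 2 is at most $(1+\eta)G_0t_B^2|T|$. The good tiles together have Uncertainty volume at most $(1+o(1))\delta/(1+\eta)$. For small $\delta$ this is below the threshold of Step 3.

Let $x$ be as above. For small $\delta$, the cell containing $x$ is covered by tiles that lie, together with their evaluation points, within $O(\sqrt\delta)$ of $x$. For these tiles $t_B$ is of order $\sqrt\delta$ and $H_B\to H$. The expansion at $x$ shows that $t_B^{-2}F\circ\Phi$, after subtraction of an affine function, tends to $q$ locally uniformly. By (P1)–(P3), all these tiles are good for small $\delta$.

This holds for almost every $x$. By dominated convergence, only $o(\delta^{-d/2})$ cells are not covered by good tiles. Step 3 marks at most that many, so Step 4 uses $o(\delta^{-d/2})$ points. The last assertion follows from (8) and dominated convergence. $\square$

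For the converse we must show that the fine structure of a nearly quadratic function cannot make it cheaper than the quadratic itself. We do this by contracting clusters of points.

**Lemma 3.** *Let $W$ be a parallelepiped, let $a>0$, and let $W'$ be the closed $2a$-neighbourhood of $W$. There is an $n_0$, depending only on $d$, $a$ and an upper bound for $\operatorname{diam}W$, with the following property. Let $f_j$ be convex functions whose domains eventually contain every ball, with $f_j\to q$ locally uniformly. Let $X_j$ be designs with at most $n$ points in $W'$. Then*
$$
\kappa_d(n+n_0)\Big(\liminf_j\int_Ww(f_j,X_j)\Big)^{d/2}\ge\sigma_{d,k}|W|^{1+d/2}.
$$

*Proof.* Choose a set $Z$ of at most $n_0$ points such that every open ball that misses $Z$, and whose closure meets $W'$, has radius less than $a/4$. A piece of a fine grid will do.

Pass to a subsequence that realizes the lower limit, on which $X_j\cap W'=\{x^1,\dots,x^{n'}\}$ has fixed size and $x^i\to b^i$ for each $i$. We suppress the index $j$ on the points. Some of the limits may coincide. Put
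$$
y^i=b^i+t_j(x^i-b^i),\qquad Y_j=Z\cup\{y^1,\dots,y^{n'}\},
$$
with $t_j\in(0,1)$ chosen below. By Lemma 2 it suffices to show that $w(q,Y_j)\le w(f_j,X_j)+o(1)$ uniformly on $W$. Let $x\in W$.

*Upper bounds.* By the choice of $Z$, the point $x$ lies in its convex hull. Let $A$ attain (3) at $x$ for $(q,Y_j)$, and write $q(y)-A(y)=(|y-z|^2-R^2)/2$. The open ball with centre $z$ and radius $R$ misses $Z$, and $|x-z|\le R$. Hence $R<a/4$.

Thus $q-A\ge a^2/4$ on the sphere of radius $a$ about $x$, while $q(x)-A(x)\le0$. For large $j$, convexity gives $f_j>A$ outside this sphere. The points of $X_j$ inside it are within $o(1)$ of $Y_j$, so $f_j\ge A-o(1)$ at these points. By (3), the upper bound for $(f_j,X_j)$ at $x$ is at least $A(x)-o(1)$.

*Lower bounds from distant points.* Consider a point of $X_j$ at distance more than $a$ from $W$, and its function $l_i$ in (4). On the segment from that point to $x$, either $l_i=-\infty$ after the starting point, or $l_i$ is affine. In the second case $f_j-l_i$ is convex, nonnegative and initially zero, so it is nondecreasing.

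Its value at $x$ is then at least its second difference, with step $a/2$, over the last length $a$ of the segment. This second difference is $a^2/4+o(1)$. So $l_i(x)\le q(x)-a^2/4+o(1)$. On the other hand, (5) and (6) show that the point of $Z$ nearest to $x$ gives the lower bound $q(x)-3a^2/32$ for $(q,Y_j)$, which is larger.

*Lower bounds from nearby points.* Let $x^i$ be within distance $a$ of $W$. Let $S_i$ be the set of $\tau\in\ker\pi$ with $|\tau|\le a/4$ such that, for $1\le r\le n'$,
$$
\tau\cdot(x^r-x^i)\le0\ \text{ if }b^r=b^i,\qquad 2\tau\cdot(b^r-b^i)\le|b^r-b^i|^2\ \text{ if }b^r\ne b^i .
$$
The set (5) belonging to $y^i$ in $Y_j$ lies in the ball of radius $a/4$. For fixed $j$, its limit points as $t_j\to0$ lie in $S_i$. By compactness we can choose $t_j$ so that it lies within distance $1/j$ of $S_i$, for all such $i$.

We claim that, for a suitable sequence $\epsilon_j\to0$, all $\tau\in S_i$ and all $\xi\in X_j$,
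$$
(1-\epsilon_j)\,\tau\cdot(\xi-x^i)\le f_j(\xi)-f_j(x^i)-\nabla f_j(x^i)\cdot(\xi-x^i).
$$
There are three cases.

* If $\xi=x^r$ with $b^r=b^i$, the left side is nonpositive and the right side is nonnegative.
* If $\xi=x^r$ with $b^r\ne b^i$, the right side tends to $|b^r-b^i|^2/2>0$, and $\tau\cdot(\xi-x^i)$ exceeds this limit by at most $o(1)$.
* If $\xi\notin W'$, then $|\xi-x^i|>a$. By monotonicity of difference quotients, the right side is at least $(a/2-o(1))|\xi-x^i|$.

This proves the claim. So $\nabla f_j(x^i)+(1-\epsilon_j)S_i\subset P_i$. Every admissible slope at $y^i$ for $(q,Y_j)$ is therefore within $o(1)$ of an admissible slope at $x^i$ for $(f_j,X_j)$. Hence $l_i(x)$ exceeds the lower bound for $(q,Y_j)$ by at most $o(1)$. $\square$

**Theorem 3.** *For every convex $f:U\to\mathbb R$,*
$$
\liminf_{\delta\to0}\delta^{d/2}N_k(f,\delta)\ge\sigma_{d,k}V(f).
$$

*Proof.* Suppose that, along a sequence $\delta\to0$, there are designs $X_\delta$ with at most $N\delta^{-d/2}$ points and Uncertainty volume at most $\delta$. Fix $\alpha>0$ and $K,M>1$. Put $h=M\sqrt\delta$ and $Q=[-\frac12,\frac12]^d$, and define
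$$
\nu_\delta(x)=M^{-d}\,\#\big(X_\delta\cap(x+(1+\alpha)hQ)\big),\qquad g_\delta(x)=\frac1{\delta h^d}\int_{U\cap(x+hQ)}w .
$$
Then $\int\nu_\delta\le(1+\alpha)^dN$ and $\int g_\delta\le1$.

Let $U_K$ be the set of interior points where $f$ has a second-order expansion whose Hessian has eigenvalues in $[1/K,K]$. For $x\in U_K$ write this Hessian as $H=A^TA$ with $A$ upper triangular. The functions
$$
y\mapsto h^{-2}\big(f(x+hA^{-1}y)-f(x)-h\nabla f(x)\cdot A^{-1}y\big)
$$
tend to $q$ locally uniformly. Apply Lemma 3 with $W=AQ$ and $a=\alpha/(4\sqrt K)$, so that $W'\subset(1+\alpha)W$. It shows that every finite limit point $(\nu,g)$ of $(\nu_\delta(x),g_\delta(x))$ satisfies
$$
\kappa_d\,(\nu+n_0M^{-d})\,g^{d/2}\ge\sigma_{d,k}\sqrt{\det H},
$$
where $n_0$ depends only on $d$, $\alpha$ and $K$. By the weighted arithmetic-geometric mean inequality,
$$
\liminf_{\delta\to0}\frac{2\nu_\delta(x)/N+d\,g_\delta(x)}{d+2}\ge\Big(\frac{\sigma_{d,k}\sqrt{\det H}}{\kappa_dN}\Big)^{2/(d+2)}-\frac{n_0}{NM^d}.
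$$
Integrate over $U_K$ and use Fatou's lemma. Then let $M\to\infty$, $K\to\infty$ and $\alpha\to0$, in this order. We obtain $1\ge(\sigma_{d,k}V(f)/N)^{2/(d+2)}$. $\square$

To remove the Lipschitz condition we use a graded grid near the boundary, as Bonito et al. (2026) do for recovery.

**Theorem 4.** *For every convex $f:U\to\mathbb R$ and every $0\le k\le d$, the number $V(f)$ is finite and (1) holds.*

*Proof.* A convex function on $U$ is bounded. Below, $C_f$ denotes constants that depend only on $d$ and the oscillation of $f$.

Divide $(0,1)$ into the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their mirror images. Consider the product boxes $R$. The threefold enlargement of each box lies in $U$. Hence $f$ is $C_f$-Lipschitz on $R$ after $R$ is rescaled to the unit cube.

Let $\beta\le1/4$ be a power of two and $U_\beta=[\beta,1-\beta]^d$. Let $S_\beta$ be the sum of $|R|^{d/(d+2)}$ over the boxes outside $U_\beta$. The sum over all boxes is a product of convergent geometric series, so $S_\beta\to0$ as $\beta\to0$.

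Evaluate $f$ at the vertices and centre of $U$, which gives $w\le C_f$. For each box outside $U_\beta$ put $t=\lfloor|R|^{1/(d+2)}\delta^{-1/2}\rfloor$. If $t\ge1$, divide it into $t^d$ equal boxes and evaluate their vertices and centres. By Lemma 1, the Uncertainty volume of $R$ is at most $C_f\delta|R|^{d/(d+2)}$. This also holds if $t=0$, since then $|R|<\delta|R|^{d/(d+2)}$.

The boundary layer thus has Uncertainty volume at most $C_fS_\beta\delta$ and uses at most $C_fS_\beta\delta^{-d/2}+2^d+1$ points. On $U_\beta$ the function is Lipschitz. Rescaling and applying Theorem 2 with accuracy $(1-C_fS_\beta)\delta$ gives, for small $\beta$,
$$
\limsup_{\delta\to0}\delta^{d/2}N_k(f,\delta)\le C_fS_\beta+(1-C_fS_\beta)^{-d/2}\sigma_{d,k}V_\beta .
$$
Here $V_\beta\le V(f)$ is defined with the integral over $U_\beta$, and it is finite by (8). Theorem 3 now shows that $V(f)<\infty$. Letting $\beta\to0$ gives (1). $\square$

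### The value of derivative information

We now estimate $\sigma_{d,k}$, in the notation of Section 2.2. Throughout, $X$ has $n$ points and $m=d-k$ is the number of missing partial derivatives. We treat the upper and the lower bound separately.

**Lemma 4.** $\ n\kappa_d(G^+)^{d/2}\ge e^{-2}(d+1)$.

*Proof.* Divide the Delaunay cells of $X+\mathbb Z^d$ periodically into simplices, without new vertices. On each simplex the affine interpolant of $q$ is admissible in (3). So $w^+$ is at least the error of piecewise linear interpolation of $|x|^2$.

Let $T$ be one of these simplices, with vertices $v_0,\dots,v_d$, and put $S=\sum_{i<j}|v_i-v_j|^2$. In barycentric coordinates the interpolation error is $\sum_{i<j}\lambda_i\lambda_j|v_i-v_j|^2$. Its mean over $T$ is
$$
E_T=\frac S{(d+1)(d+2)}. \tag{9}
$$
Let $y_i$ be uniformly distributed on the facet opposite $v_i$. The same identity on that facet gives
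$$
\frac1{d+1}\sum_i\mathbb E|y_i-v_i|^2=\frac1{d+1}\Big(\frac{2S}d-\frac{(d-1)S}{d(d+1)}\Big)=\frac{(d+2)(d+3)}{d(d+1)}E_T\le\Big(1+\frac2d\Big)^2E_T .
$$

Let $\Omega_i$ be the volume of the part of the unit ball about $v_i$ that lies in the cone spanned by $T$ at $v_i$. Parametrizing this cone by $v_i+t(y_i-v_i)$ gives $\Omega_i=|T|\,\mathbb E|y_i-v_i|^{-d}$. By Jensen's inequality,
$$
\sum_i\Omega_i\ge e^{-2}(d+1)\,|T|\,E_T^{-d/2}.
$$
Sum over the simplices of one period. The left sides add up to at most $n\kappa_d$. Moreover $\sum|T|=1$ and $\sum|T|E_T\le G^+$. A second use of Jensen's inequality completes the proof. $\square$

The next lemma rests on a dichotomy. A point with few close neighbours has an uncertain slope, and gives a good lower bound only on a very small set. Points with many close neighbours give good lower bounds on almost the same set.

**Lemma 5.** *For all $r>0$ we have $|\{w^-\le r^2\}|\le n\kappa_dr^d$. Moreover, there are an absolute constant $m_0$ and an absolute sequence $\epsilon_m\to0$ such that, for $m\ge m_0$,*
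$$
|\{w^-\le r^2\}|\le\frac{n_r+\epsilon_mn}{m}\,\kappa_dr^d .
$$
*Here $n_r$ is the number of design points that have at least $m/2$ other design points within distance $2rd^{-1/2}m^{-1/4}$.*

*Proof.* Let $D_i$ be the set where the $i$-th expression in the formula (6) for $w^-$ is at most $r^2$. Then $\{w^-\le r^2\}=\bigcup D_i$, and $D_i$ lies in the ball of radius $r$ about $x^i$. This gives the first assertion.

Let $\theta$ be uniform on the unit sphere, and let $\Pi$ be an orthogonal projection of rank $b$. We use the standard estimates
$$
\mathbb E\,e^{v\cdot\theta}\le e^{|v|^2/(2d)},\qquad \mathbb P\big(|\Pi\theta|\le\tfrac12\sqrt{b/d}\big)\le e^{-b/4}; \tag{10}
$$
for the second, see Dasgupta and Gupta (2003, Lemma 2.2). Put $s=rd^{-1/2}m^{-1/4}$ and $b=\lceil m^{3/4}\rceil$, and take $m_0$ so large that $b\le m/2$. Call a point *light* if at most $m-b$ other points lie within distance $s$ of it, and *heavy* otherwise.

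*Light points.* If $x^i$ is light, then $\ker\pi$ contains a subspace of dimension $b$ that is orthogonal to $x^j-x^i$ for all these close neighbours. By (5), $T_i$ contains the ball of radius $s/2$ in this subspace. Let $\Pi$ project onto it.

If $x^i+t\theta\in D_i$ with $t\ge0$, then $t^2+st|\Pi\theta|\le r^2$. Since $t\le r$, this implies $t^2(1+s|\Pi\theta|/r)\le r^2$. Polar coordinates, (10), and the inequality $\ln(1+y)\ge y/2$ on $[0,1]$ give
$$
\frac{|D_i|}{\kappa_dr^d}\le\mathbb E\Big(1+\frac sr|\Pi\theta|\Big)^{-d/2}\le e^{-b/4}+e^{-m^{1/8}/8}=o(1/m). \tag{11}
$$

*Heavy points.* Choose a maximal set of heavy points, called centres, with mutual distances greater than $2s$. Assign each heavy point, and each design point within distance $s$ of a centre, to a nearest centre. This gives disjoint groups. Each has $M\ge m-b$ members, all within distance $2s$ of its centre. All members are counted by $n_r$.

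Translate a centre to the origin, and let $a_1,\dots,a_M$ be its group. If $t\theta$ lies within distance $r$ of $a_j$, then $t\le r+a_j\cdot\theta$. Put $p=m^{1/4}$. The volume of the union of the $M$ balls of radius $r$, divided by $\kappa_dr^d$, is thus at most
$$
\mathbb E\exp\Big(\frac dr\max_ja_j\cdot\theta\Big)\le\Big(\sum_j\mathbb E\,e^{pd\,a_j\cdot\theta/r}\Big)^{1/p}\le M^{1/p}e^{2pds^2/r^2}=M^{1/p}e^{2/p}.
$$
Per member this is at most $(m-b)^{1/p-1}e^{2/p}=(1+o(1))/m$.

All error terms depend only on $m$. Adding the contributions of the groups and those of (11) proves the lemma. $\square$

**Theorem 5.** *The inequalities (2) hold with absolute constants $c,C>0$. For all sufficiently large $d$,*
$$
0.22\,d\le\sigma_{d,0}\le0.91\,d,\qquad0.22\sqrt d\le\sigma_{d,d}\le0.46\sqrt d .
$$

*Proof. Lower bound.* Suppose that $|\{w^-\le r^2\}|\le n\kappa_dr^d/\mu$ for all $r\le r_\mu=(\mu/(n\kappa_d))^{1/d}$. Then
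$$
G^-\ge\int_0^{r_\mu}\big(1-(r/r_\mu)^d\big)\,2r\,dr=\frac d{d+2}\,r_\mu^2,
$$
so $n\kappa_d(G^-)^{d/2}\ge\mu/e$. Since $G\ge\sqrt{G^+G^-}$, Lemma 4 gives
$$
\operatorname{cost}(X)\ge e^{-3/2}\sqrt{(d+1)\mu}. \tag{12}
$$
By Lemma 5 we may always take $\mu=1$, and for $m\ge m_0$ we may take $\mu=m/(1+\epsilon_m)$. As $e^{-3/2}>0.223$, all the lower bounds follow.

For the upper bounds we use the following consequence of $\cosh y\le e^{y^2/2}$: for $a,b>0$,
$$
\Big(\frac{a^{2/d}+b^{2/d}}2\Big)^{d/2}\le\sqrt{ab}\,\exp\Big(\frac{\ln^2(a/b)}{4d}\Big). \tag{13}
$$

*Upper bound for $k=d$.* We use random points, as in Zador (1982) and Mankiewicz and Schütt (2001). Take a Poisson process of intensity $\rho$ on $\mathbb R^d$. For fixed $x$, the variable $\rho\kappa_dw^-(x)^{d/2}$ is standard exponential. So
$$
\rho\kappa_d(\mathbb Ew^-(x))^{d/2}=b_d:=\Gamma(1+2/d)^{d/2}.
$$
As $d\to\infty$, we have $b_d\to e^{-\gamma}$, where $\gamma$ is Euler's constant.

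We use Miles's description of the typical Delaunay simplex (Schneider and Weil, 2008, Section 10.4). Relative to its circumcentre, its vertices are $R\theta_0,\dots,R\theta_d$ with unit vectors $\theta_i$. Their joint density is proportional to $R^{d^2-1}e^{-\rho\kappa_dR^d}\Delta$, where $\Delta$ is the volume of the simplex spanned by the $\theta_i$.

For the simplex containing $x$, this density is weighted by the volume $R^d\Delta$, and $x$ is uniform in the simplex. Thus $\rho\kappa_dR^d$ has the Gamma distribution with shape $d+1$. It is independent of the directions, whose density is proportional to $\Delta^2$.

Now $\Delta$ is proportional to the absolute determinant with rows $(1,\theta_i)$. So the directions form the determinantal process with kernel $1+d\,\theta\cdot\theta'$ with respect to the uniform distribution on the sphere. Its pair density is $(d+1)^2-(1+d\,\theta\cdot\theta')^2$. It follows that $\mathbb E\sum_{i\ne j}\theta_i\cdot\theta_j=-2$, and hence $\mathbb E\sum_{i<j}|\theta_i-\theta_j|^2=d^2+d+2$. By (9),
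$$
\rho\kappa_d(\mathbb Ew^+(x))^{d/2}=a_d:=\Big(\frac{d^2+d+2}{(d+1)(d+2)}\cdot\frac{\Gamma(d+1+2/d)}{\Gamma(d+1)}\Big)^{d/2}.
$$
As $d\to\infty$, we have $a_d/d\to1/e$.

Let $X$ consist of the Poisson points in $[-\alpha,1+\alpha]^d$ and the vertices of $U$. At $x\in U$ its bounds are at least as tight as those of the whole process, unless $R>\alpha/2$. That event has probability exponentially small in $\rho$, and $w\le d$ on $U$ in any case.

By concavity of the logarithm, some realization has cost at most $\kappa_d(\mathbb E\#X)(\mathbb EG)^{d/2}$. Let $\rho\to\infty$ and then $\alpha\to0$. With (13) we get
$$
\sigma_{d,d}\le\Big(\frac{a_d^{2/d}+b_d^{2/d}}2\Big)^{d/2}\le\big(e^{-(1+\gamma)/2}+o(1)\big)\sqrt d. \tag{14}
$$
The middle expression is finite for each $d$, and $e^{-(1+\gamma)/2}<0.4546$.

*Upper bound for $k<d$.* Take a design $X$ with $n$ points, and let $G^\pm$ be its errors with full gradients, assumed finite. By (6), $G^-\le G^+$. Let $X^{(L)}$ consist of scaled copies of $X$ for the $L^d$ subcubes of $U$. It has at most $nL^d$ points and errors at most $G^\pm/L^2$.

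Form the union of $X^{(L_1)}$ and $X^{(L_2)}$. Around each point of $X^{(L_2)}$, add the $m+1$ vertices of a small regular simplex that is centred at the point and parallel to $\ker\pi$. As these simplices shrink, the sets (5) of their centres shrink to $\{0\}$. So with $k$ partial derivatives we obtain a design with at most $n(L_1^d+(m+2)L_2^d)$ points, and with Uncertainty volume at most
$$
\tfrac12\big(G^+/L_1^2+G^-/L_2^2\big)
$$
up to an arbitrarily small error. Let $(L_1/L_2)^d\to m+2$. Using $G^-\le G^+$ and (13), we find
$$
\sigma_{d,k}\le2\Big(\frac{1+(m+2)^{2/d}}2\Big)^{d/2}\sigma_{d,d}\le2\sqrt{m+2}\,\exp\Big(\frac{\ln^2(d+2)}{4d}\Big)\sigma_{d,d}. \tag{15}
$$
Together with (14), this proves the upper bounds. $\square$

**Corollary 1.** *Let $f:U\to\mathbb R$ be convex, with $\det D^2f>0$ on a set of positive measure. Then*
$$
\lim_{\delta\to0}\frac{N_0(f,\delta)}{N_k(f,\delta)}=\frac{\sigma_{d,0}}{\sigma_{d,k}} .
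$$
*This limit does not depend on $f$, and it equals $\sqrt{(d+1)/(d-k+1)}$ up to absolute factors. For $k=d$ and all sufficiently large $d$, it lies between $0.49\sqrt d$ and $2.01\sqrt d$.*

*Proof.* Combine Theorems 4 and 5. The numerical lower bound follows from (12) and (14), because $e^{-1+\gamma/2}>0.49$. The upper bound follows from (15). $\square$

The construction above spends half of its points on finite-difference clusters. Clusters cannot be avoided.

**Corollary 2.** *Let $k=0$ and $K>0$, and let $d$ be sufficiently large in terms of $K$. Let $X$ be a design for $q$ with $n$ points and $\operatorname{cost}(X)\le Kd$. Then at least $n/(21K^2)$ of its points have at least $d/2$ other points within distance $4d^{-3/4}(n\kappa_d)^{-1/d}$.*

*Proof.* Let $\varphi n$ be the number of such points. We may assume $\epsilon_d\ge1/d$ in Lemma 5. Then $\mu=d/(\varphi+\epsilon_d)$ satisfies $\mu\le d^2\le2^d$. So $r_\mu\le2(n\kappa_d)^{-1/d}$, and $n_r\le\varphi n$ for $r\le r_\mu$. Hence (12) applies and gives $\varphi+\epsilon_d\ge e^{-3}K^{-2}$. Finally, $e^3<21$. $\square$

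The distance in Corollary 2 is of order $d^{-1/4}n^{-1/d}$. For large $d$ it is much smaller than the mesh width of a grid with the same density.

## 5 Examples

**Example 5.1 (One variable)**

Let $d=1$. Extending a design with period one only tightens its bounds. Let $h_1,\dots,h_n$ be the interval lengths in one period, indexed cyclically. For $q$ and $k=0$, the triangle over the $i$-th interval has area $h_i^3/(4c_i)$, where
$$
c_i=\frac{h_i}{h_{i-1}+h_i}+\frac{h_i}{h_i+h_{i+1}} .
$$
Since $\sum c_i=n$, the Cauchy–Schwarz and Jensen inequalities give
$$
G\ge\frac{(\sum h_i^{3/2})^2}{4n}\ge\frac1{4n^2}.
$$
With derivatives the areas are $h_i^3/8$, so $G\ge1/(8n^2)$. Equidistant points attain both bounds asymptotically. Hence $\sigma_{1,0}=1$ and $\sigma_{1,1}=1/\sqrt2$, and the limit in Corollary 1 is $\sqrt2$. $\square$

**Example 5.2 (Equidistant designs)**

Take $f=q$, $k=0$, and a grid of mesh width $a$. At interior grid points, $T_i=[-a/2,a/2]^d$. By (6), the means of $w^+$ and $w^-$ over an interior cell are $da^2/6$ and $da^2/3$. The boundary cells are negligible by Lemma 1. As $a\to0$, the cost therefore tends to $\kappa_d(d/4)^{d/2}$. For large $d$ this is asymptotic to $(\pi e/2)^{d/2}/\sqrt{\pi d}$, whereas the optimal cost is of order $d$. $\square$

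**Example 5.3 (Maximin designs)**

Again take $f=q$ and $k=0$. A maximin design consists of $n$ points of $U$ whose smallest mutual distance is as large as possible. Put $r=(n\kappa_d)^{-1/d}$. Fewer than $n$ balls of radius $r$ cannot cover $U$. Choosing points greedily shows that a maximin design has mutual distances at least $r$.

So each $T_i$ contains the ball of radius $r/2$, and (6) gives
$$
w(x)\ge\operatorname{dist}(x,X)^2+\tfrac r2\operatorname{dist}(x,X).
$$
The set within distance $t$ of $X$ has volume at most $(t/r)^d$. Integrating, we obtain $G\ge\frac32\cdot\frac d{d+2}\,r^2$. Hence
$$
\operatorname{cost}(X)\ge e^{-1}(3/2)^{d/2}.
$$
At high accuracy, such space-filling designs exceed the optimal number of points by a factor exponential in $d$. $\square$

## 6 Conclusions and further research

For every convex function on a cube, we have found the limit of $\delta^{d/2}$ times the number of evaluations needed to reach Uncertainty volume $\delta$. The constant in this limit is determined up to absolute factors, in all dimensions and for any number of available partial derivatives. When the Hessian determinant is not almost everywhere zero, doing without gradients asymptotically costs a factor of order $\sqrt d$. This order is attained by combining scattered points for the upper bound with fewer, tight clusters for the lower bound.

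Three questions remain open. We do not know whether $\sigma_{d,0}/(\sqrt d\,\sigma_{d,d})$ converges. We have no estimate of how small $\delta$ must be before (1) becomes accurate. Finally, we have not determined the price of derivatives for the Maximum error or the Hausdorff distance, where covering problems replace the averages used in Lemmas 4 and 5.
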